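# Inertial bi-level regularized inversion with one lower-level step per update under the tangential cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-level regularization identifies a parameter in a nonlinear PDE while an inner iteration approximates the state. For Nguyen's sequential bi-level Landweber scheme, the known bound on the number of inner steps needed to reach state precision $\epsilon_j$ is $o(\epsilon_j^{-2})$. We modify the scheme by adding Nesterov momentum and a predictor for the inner initial guesses. One state step and one adjoint step per parameter update then suffice. We assume a well-posed state equation with Lipschitz derivatives, contractive inner steps, the tangential cone condition, local initial guesses and a small fixed step size. With a discrepancy principle at noise level $\delta$, the method is regularizing and uses $O(1/\delta)$ steps in total. This order is optimal in the worst case among linear span methods. Without the predictor, the momentum iteration can diverge for every fixed number of inner steps. We verify the assumptions for the identification of reaction laws from full data.

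## 1 Introduction

We consider the recovery of a parameter $\theta$ in an evolution equation
$$\dot u(t)+f(t,\theta,u(t))=0,\quad t\in(0,T),\qquad u(0)=A\theta, \tag{1}$$
from a linear observation $y=Lu$. Only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available. Let $S$ be the parameter-to-state map and let
$$F(\theta,u):=\big(\dot u+f(\theta,u),\;u(0)-A\theta\big)$$
be the PDE residual. The task is to solve the generally ill-posed equation
$$G(\theta)=y,\qquad G:=L\circ S. \tag{2}$$

The bi-level framework of Nguyen [1] applies Landweber iteration to (2). This is the upper level. Each evaluation of $S$ is replaced by a lower-level Landweber iteration for $F(\theta,\cdot)=0$, and the adjoint equation is solved exactly. In the sequential version [2], each lower level starts from the output of the preceding one.

The acceleration theorem [2, Theorem 5] concerns exact data and coercivity exponent $\alpha=1$. It states that $\kappa(j)=o(\epsilon_j^{-2})$ steps reach the precision $\epsilon_j$ in the $j$-th lower level. The posterior rule of [2] makes $\epsilon_j$ proportional to the data residual. The estimates there thus allow $O(\delta^{-2})$ updates, with $o(\delta^{-2})$ lower-level steps each, before the residual falls to $\delta$. The outlook of [2] asks about Nesterov acceleration, about single-step lower levels, and about minimizing $\sum_j\kappa(j)$.

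Single inner steps are the idea of one-shot methods [3]. Bonazzoli, Haddar and Vu [4] prove their convergence for discretized linear inverse problems. Jensen and Valkonen [5] and Dizon and Valkonen [6] treat nonlinear problems, and [6] obtains local $O(1/j)$ bounds on function values. For a squared residual, this corresponds to $O(\delta^{-2})$ steps.

Nesterov's method [7] is regularizing for linear problems [8] and for locally convex misfits [9]. Under the tangential cone condition, regularization is known for adaptive or safeguarded extrapolation [10, 11, 12]; the stopping bound in [12] is $O(\delta^{-2})$. For the related class of quasar-convex functions, accelerated rates are obtained with line searches in [13]. These works evaluate the forward map and gradient exactly. Momentum is known to accumulate evaluation errors [14], and the accelerated bi-level methods of Ji and Liang [15] assume a convex upper level and solve the inner problems to high accuracy.

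**Contribution.** We modify the sequential scheme so that it addresses the three questions from [2] together. The convergence results require Assumption 1, the parameter and initialization conditions (7)–(8), and a sufficiently small step size independent of $\delta$. Assumption 1 follows from the hypotheses of [1, 2], for every $\alpha\ge1$ (Lemma 1).

First, we take $\kappa(j)=1$ for all $j$, and we also replace the exact adjoint solve by one step. For exact data the iterates converge strongly, the state errors satisfy $\sum_j j^2\epsilon_j^2<\infty$, and the data residual is $o(1/j)$ (Theorem 2).

Second, a computable discrepancy principle makes the method regularizing. The total number of steps is $O(1/\delta)$ uniformly, and $o(1/\delta)$ for each fixed problem (Theorem 3).

Third, no linear span method has a better worst-case order (Proposition 4). Moreover, momentum combined with the plain initialization of [2] can diverge for every fixed $\kappa$ (Proposition 5).

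Several ingredients are classical. The predictor is a relaxed secant predictor in the form of an $\alpha$–$\beta$ tracking filter [16], and extrapolated inner guesses are common in molecular dynamics [17]. Our energy extends those used for Nesterov's method in [18, 19]. The strong convergence argument adapts [20], and the lower bound uses the standard construction in [21]. The main new step is to control both lower-level errors by the dissipation of the momentum iteration.

**Outline.** Section 2 fixes the framework. Section 3 introduces and analyses the algorithm. Section 4 treats reaction laws, and Section 5 lists open questions.

### Function space and notation

The parameter, state, residual and data spaces $X,\mathcal V,\mathcal W,\mathcal Y$ are real Hilbert spaces, with $F:X\times\mathcal V\to\mathcal W$ and $L\in\mathcal L(\mathcal V,\mathcal Y)$. For (1) we take a Gelfand triple $U\hookrightarrow H\hookrightarrow U^*$ and
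$$\mathcal U=L^2(0,T;U),\qquad \mathcal V=\{u\in\mathcal U:\dot u\in\mathcal U^*\},\qquad \mathcal W=\mathcal U^*\times H.$$

We fix a solution $\theta^\dagger$ of (2), put $u^\dagger=S(\theta^\dagger)$, and let $\mathcal B$ be the closed ball of radius $R$ around $\theta^\dagger$. The symbols $^*$ and $^\star$ denote Hilbert and Banach space adjoints. Iterates depend on $y^\delta$, which is suppressed in the notation.

## 2 The bi-level framework

The gradient of the misfit $\Phi(\theta):=\frac12\|G(\theta)-y^\delta\|^2$ is computed from a state and an adjoint state. At an approximate state $u$, put
$$\lambda_*:=(F_u'^*)^{-1}L^*(Lu-y^\delta),\qquad \widetilde G:=-L(F_u')^{-1}F_\theta',$$
with all derivatives taken at $(\theta,u)$. Then $-F_\theta'^*\lambda_*=\widetilde G^*(Lu-y^\delta)$, which equals $\nabla\Phi(\theta)$ when $u=S(\theta)$.

A *state step* is a map $u\mapsto J(\theta,u)$. An *adjoint step* is a map
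$$\lambda\mapsto\lambda-P(\theta,u)\big(F_u'^*\lambda-L^*(Lu-y^\delta)\big),\qquad P(\theta,u)\in\mathcal L(\mathcal V,\mathcal W).$$
Landweber steps correspond to
$$J(\theta,u)=u-F_u'(\theta,u)^*F(\theta,u),\qquad P=F_u'. \tag{3}$$
The exact adjoint solve of [1, 2] is the choice $P=(F_u'^*)^{-1}$.

### Main assumptions

**Assumption 1.** There are $M,\rho>0$, $q\in(0,1)$ and $0<c\le K$ such that the following hold on $\mathcal O:=\{(\theta,u):\theta\in\mathcal B,\ \|u-S(\theta)\|\le\rho\}$.

- **(B.1)** $S$ and $F$ are Fréchet differentiable, $F(\theta,S(\theta))=0$, and $\|L\|\le M$. The operator $F_u'$ is invertible, and $F_\theta'$, $F_u'$, $(F_u')^{-1}$ are bounded by $M$ and $M$-Lipschitz.
- **(B.2)** $J$ is continuous and $\|J(\theta,u)-S(\theta)\|\le q\|u-S(\theta)\|$.
- **(B.3)** $B:=I-PF_u'^*$ is $M$-Lipschitz and $\|B\|\le q$.
- **(B.4)** The tangential cone condition holds: for all $\theta,\hat\theta\in\mathcal B$,
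$$\big(G(\theta)-G(\hat\theta),G'(\theta)(\theta-\hat\theta)\big)\ge c\|G(\theta)-G(\hat\theta)\|^2,$$
$$\|G'(\theta)(\theta-\hat\theta)\|\le K\|G(\theta)-G(\hat\theta)\|.$$

By (B.1), $S'=-(F_u')^{-1}F_\theta'$ and $G'$ are bounded and Lipschitz on $\mathcal B$, and
$$\|\widetilde G(\theta,u)-G'(\theta)\|\le C\|u-S(\theta)\|. \tag{4}$$

For comparison, [2, Assumption 1] requires the following on $\mathcal B\times B_r(u^\dagger)$.

- (A.1) $S$ is differentiable with bounded derivative.
- (A.2) The problem $-\dot z+f_u'^\star z=\psi$, $z(T)=0$ is well posed, with $\|z\|_{\mathcal U}+\|z(0)\|_H\le C\|\psi\|_{\mathcal U^*}$.
- (A.3) $f_\theta'\in\mathcal L(X,\mathcal U^*)$ and $f_u'\in\mathcal L(\mathcal U,\mathcal U^*)$ are Lipschitz in $(\theta,u)\in X\times\mathcal U$.
- (A.4) $\|F_u'\|\le M_r$.
- (A.5) $F(\theta,\cdot)$ satisfies the first inequality in (B.4) with constant $(M_r^2+\mu_r)/2<1$, where $\mu_r>0$.
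- (A.6) $\|u-S(\theta)\|^\alpha\le C_{coe}\|F(\theta,u)\|$ for some $\alpha\ge1$.
- (A.7) $G$ satisfies (B.4), with an additional normalization of $c$.

**Lemma 1** (Landweber steps)**.** *Assume (A.1)–(A.7) and, as in [1, Theorem 1], $S(\mathcal B)\subset B_{r/2}(u^\dagger)$. Then Assumption 1 holds for the steps (3), with $\rho=r/2$.*

*Proof.* By (A.3), $F_\theta'$ and $F_u'$ are bounded and Lipschitz on $\mathcal O$. For $p\in\mathcal V$ and $z$ as in (A.2), integration by parts gives
$$\langle\psi,p\rangle=\langle\dot p+f_u'p,z\rangle+(p(0),z(0))_H.$$
Hence $\|p\|_{\mathcal U}\le C\|F_u'p\|$. Since $\|\dot p\|_{\mathcal U^*}\le\|F_u'p\|+C\|p\|_{\mathcal U}$, we get $\|p\|_{\mathcal V}\le C\|F_u'p\|$.

Suppose $(z,z_0)\in\mathcal U\times H$ annihilates the range of $F_u'$. Then $\dot z=f_u'^\star z$, $z(T)=0$ and $z_0=z(0)$, so $(z,z_0)=0$ by (A.2). Thus $F_u'$ has a uniformly bounded inverse, which is then Lipschitz. This proves (B.1).

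The self-adjoint operator $B=I-F_u'F_u'^*$ has spectrum in $[1-M_r^2,1-C^{-2}]$, and $M_r^2<2$. This proves (B.3).

Put $d=u-S(\theta)$. Taylor's formula gives $\|F(\theta,u)\|\ge\|d\|/C-C\|d\|^2$. Using this for small $\|d\|$ and (A.6) otherwise, we obtain $\|F(\theta,u)\|\ge c_0\|d\|$ on $\mathcal O$, for some $c_0>0$. By (A.4) and (A.5),
$$\|J(\theta,u)-S(\theta)\|^2\le\|d\|^2-\mu_r\|F(\theta,u)\|^2\le(1-\mu_rc_0^2)\|d\|^2.$$
This proves (B.2), and (B.4) is contained in (A.7). ∎

## 3 Inertial bi-level version

Sequential initialization lets the computed state lag behind the exact one, by an amount comparable to the last parameter update. This lag can counteract the damping of a momentum method. We therefore estimate the velocities $m^j$ and $n^j$ of the state and the adjoint state, and use them to predict the next initial guesses.

**Algorithm 1** (Inertial bi-level)**.** Choose $h,a,\omega,\tau>0$ and initial guesses $\theta^0,u_0^0$. Put $x^0=\theta^0$, $m^0=0$, $\lambda_0^0=n^0=0$, and
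$$t_j:=2+aj,\qquad \beta_j:=\frac{t_j-1}{t_{j+1}}.$$
For $j=0,1,\dots$, with all operators evaluated at $(\theta^j,u^j)$:

1. *{Lower-level}* Take one state step and one adjoint step:
$$u^j=J(\theta^j,u_0^j),\qquad w^j=Lu^j-y^\delta,\qquad \lambda^j=\lambda_0^j-P\big(F_u'^*\lambda_0^j-L^*w^j\big).$$
2. *{Stopping}* If $\delta>0$ and
$$\|w^j\|+\|u^j-u_0^j\|\le\tau\delta, \tag{5}$$
put $j^*=j$ and stop. If this never happens, put $j^*=\infty$.
3. *{Upper-level}* Update the parameter:
$$g^j=-F_\theta'^*\lambda^j,\qquad x^{j+1}=\theta^j-hg^j,\qquad \theta^{j+1}=x^{j+1}+\beta_j(x^{j+1}-x^j).$$
4. *{Predictor}* Initialize the next lower level:
$$\begin{aligned}m^{j+1}&=m^j+\omega(u^j-u_0^j),& u_0^{j+1}&=u^j+m^{j+1},\\ n^{j+1}&=n^j+\omega(\lambda^j-\lambda_0^j),& \lambda_0^{j+1}&=\lambda^j+n^{j+1}.\end{aligned} \tag{6}$$

**Remark 1.** The value $\omega=0$ gives the sequential initialization of [2], and $\omega=1$ gives the secant predictor $2u^j-u^{j-1}$. With the steps (3), neither the state equation nor the adjoint equation is solved. Only the fixed Riesz maps contained in the Hilbert space adjoints are needed.

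In Sections 3.1–3.4 we impose Assumption 1 and $\delta\le1$. We choose
$$\tau>1+\frac Kc,\qquad 0<\omega\le\frac{1-q}4,\qquad 0<a\le\min\Big\{\frac\omega8,\frac{c_1}{32}\Big\}, \tag{7}$$
where $c_1:=\frac12\big(c-\frac K{\tau-1}\big)>0$. The initial guesses satisfy
$$\|\theta^0-\theta^\dagger\|\le R_0<R,\qquad \|u_0^0-S(\theta^0)\|\le\rho/3. \tag{8}$$
From any state within distance $\rho$ of $S(\theta^0)$, a fixed number of state steps achieves the second condition.

The constants $C$, those implied by $O(\cdot)$, and the threshold $h_0\in(0,1]$ depend only on the constants in Assumption 1, (7) and (8). Unless stated otherwise, they do not depend on $h$, $\delta$ or $j$. We assume $h\le h_0$ and decrease $h_0$ finitely many times.

### 3.1 Tracking effect

The first lemma is stated in the notation of the state, but applies to both lines of (6).

**Lemma 2** (Predictor error)**.** *Let $u_*^j$ be targets with $\|u^j-u_*^j\|\le q\|u_0^j-u_*^j\|$, and let $\pi^j$ be arbitrary vectors. Put $e^j=u_0^j-u_*^j$ and*
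$$N_j:=\|e^j\|+\frac2\omega\|m^j-\pi^j-\omega e^j\|.$$
*Then $\|m^j-\pi^j\|\le\omega N_j$ and*
$$N_{j+1}\le\Big(1-\frac\omega2\Big)N_j+\frac2\omega\|\pi^{j+1}-\pi^j\|+3\|u_*^{j+1}-u_*^j-\pi^{j+1}\|.$$

*Proof.* The first claim is the triangle inequality. For the second, put
$$d=u^j-u_*^j,\quad \eta^j=m^j-\pi^j-\omega e^j,\quad r_1=\pi^j-\pi^{j+1},\quad r_2=\pi^{j+1}-u_*^{j+1}+u_*^j.$$
By (6), $m^{j+1}-\pi^{j+1}=\eta^j+\omega d+r_1$. Therefore
$$e^{j+1}=(1+\omega)d+\eta^j+r_1+r_2,\qquad \eta^{j+1}=(1-\omega)(\eta^j+r_1)-\omega^2d-\omega r_2,$$
and so
$$N_{j+1}\le(1+3\omega)q\|e^j\|+\Big(\frac2\omega-1\Big)\big(\|\eta^j\|+\|r_1\|\big)+3\|r_2\|.$$
Finally, $(1+3\omega)q\le1-\omega$ by (7). ∎

For the upper level, define $p^j:=\theta^j-x^j$, $v^j:=x^{j+1}-x^j$ and $z^j:=x^j+t_jp^j$. Then
$$v^j=p^j-hg^j,\qquad t_{j+1}p^{j+1}=(t_j-1)v^j,\qquad z^{j+1}=z^j-ht_jg^j. \tag{9}$$
The point $\theta^j$ lies on the segment $[x^j,z^j]$, and $x^{j+1}$ lies on $[x^j,z^{j+1}]$.

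From now on, $N_j$ is the quantity of Lemma 2 for the state, with $u_*^j=S(\theta^j)$ and $\pi^j=S'(\theta^j)p^j$. The corresponding quantity for the adjoint state, with target $\lambda_*^j=\lambda_*(\theta^j,u^j)$ and $\pi^j=0$, is denoted by $\widehat N_j$. We also put
$$\sigma_j:=\|G(\theta^j)-y\|,\qquad \Delta_j:=\|G(x^j)-Lu^j\|,\qquad A_j:=t_{j-1}(2t_{j-1}-1),$$
with $t_{-1}=2-a$. The weights satisfy
$$t_j^2/4\le A_j,\qquad t_j^2\le A_{j+1}\le2t_j^2,\qquad 0\le A_{j+1}-A_j\le4at_j.$$

For a solution $\bar\theta\in\mathcal B$ of (2), define the tracking error, the energy and the dissipation by
$$\begin{aligned}
\mathcal N_j&:=h^{1/4}t_j^2\big(N_j^2+h\widehat N_j^2\big),\\
\mathcal E_j=\mathcal E_j(\bar\theta)&:=\tfrac12\|z^j-\bar\theta\|^2+\tfrac12t_j^2\|p^j\|^2+hA_j\Phi(x^j)+\mathcal N_j,\\
\mathcal D_j&:=ht_j\sigma_j^2+t_j\|p^j\|^2+h^2t_j^2\|g^j\|^2+ht_j^2\Delta_j^2+\mathcal N_j.
\end{aligned}$$

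Let $R_1=(R_0+R)/2$. We call $j$ *admissible* if, for all $i\le j$,
$$x^i,z^i\in\mathcal B,\qquad N_i\le\rho,\qquad \mathcal E_i(\theta^\dagger)\le\tfrac12R_1^2.$$
In that case $(\theta^i,u_0^i)$ and $(\theta^i,u^i)$ lie in $\mathcal O$. By (8),
$$N_0\le\rho,\qquad \widehat N_0\le C,\qquad \mathcal E_0(\theta^\dagger)\le\tfrac12R_0^2+Ch^{1/4}, \tag{10}$$
so $0$ is admissible for small $h$.

**Lemma 3** (Lower-level errors)**.** *Let $j<j^*$ be admissible, and put $b_j:=h\|g^j\|+\|p^j\|/t_j$. Then $x^{j+1},z^{j+1}\in\mathcal B$, $N_{j+1}\le\rho$, and*
$$t_j\|p^j\|+t_jb_j+h^{1/2}t_j\|w^j\|+\|w^j\|\le C, \tag{11}$$
$$p^{j+1}=p^j+O(b_j),\qquad \theta^{j+1}-\theta^j=p^j+O(b_j), \tag{12}$$
$$u^{j+1}-u^j=S'(\theta^j)p^j+O(b_j+N_j), \tag{13}$$
$$\mathcal N_{j+1}\le\Big(1-\frac\omega4\Big)\mathcal N_j+Ch^{1/4}\mathcal D_j. \tag{14}$$

*Proof.* *Step 1: a priori bounds.* For $i\le j$ we have $(\theta^i,u^i)\in\mathcal O$, so $w^i$ and $\lambda_*^i$ are bounded by $C$. Lemma 2 gives $\widehat N_i\le C$. Hence
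$$\|g^i\|\le C(\|w^i\|+\widehat N_i)\le C.$$
By (9), $\|p^j\|\le Chj\le Cht_j$, and thus $b_j\le Ch$.

Next, $t_j\|p^j\|=\|z^j-x^j\|\le2R$ and
$$\|w^j\|\le\|G(x^j)-y^\delta\|+C(\|p^j\|+N_j).$$
The bound on $\mathcal E_j(\theta^\dagger)$ therefore gives $h^{1/2}t_j\|w^j\|\le C$ and $h^{5/8}t_j\widehat N_j\le C$. It follows that $ht_j\|g^j\|\le Ch^{3/8}$, which proves (11). It also gives $\|z^{j+1}-\theta^\dagger\|\le R_1+Ch^{3/8}\le R$. By convexity, $x^{j+1},\theta^{j+1}\in\mathcal B$.

*Step 2: the state.* We have $p^{j+1}=\beta_j(p^j-hg^j)$ with $1-\beta_j\le2/t_j$, and $\theta^{j+1}-\theta^j=p^{j+1}-hg^j$. This proves (12).

By (11), $\|p^j\|^2+b_j^2\le Cb_j$. Since $S'$ is bounded and Lipschitz,
$$\pi^{j+1}=\pi^j+O(b_j),\qquad u_*^{j+1}-u_*^j=\pi^j+O(b_j).$$
Lemma 2 yields
$$N_{j+1}\le(1-\omega/2)N_j+Cb_j. \tag{15}$$
As $b_j\le Ch$, we get $N_{j+1}\le\rho$ for small $h$. Estimate (13) follows as well, because $\|u^i-u_*^i\|\le N_i$.

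*Step 3: the adjoint state.* We have
$$L\pi^j=G(\theta^j)-G(x^j)+O(b_j)=O(\Delta_j+b_j+N_j).$$
By (13), $w^{j+1}-w^j$ obeys the same bound. Using (B.1) and (11)–(13),
$$\begin{aligned}\|\lambda_*^{j+1}-\lambda_*^j\|&\le C\|w^{j+1}-w^j\|+C\|w^j\|(\|p^j\|+b_j+N_j)\\&\le C\big(\Delta_j+b_j+N_j+h^{-1/2}\|p^j\|/t_j\big).\end{aligned}$$
Lemma 2 now gives
$$\widehat N_{j+1}\le(1-\omega/2)\widehat N_j+C\big(\Delta_j+N_j+h^{-1/2}b_j\big). \tag{16}$$

Square (15) and (16), using $((1-\varepsilon)N+b)^2\le(1-\varepsilon)N^2+b^2/\varepsilon$. Since $t_{j+1}^2\le(1+\omega/4)t_j^2$, we obtain
$$\mathcal N_{j+1}\le(1-\omega/4)\mathcal N_j+Ch^{1/4}t_j^2\big(b_j^2+h\Delta_j^2+hN_j^2\big).$$
The last term is at most $Ch^{1/4}\mathcal D_j$. ∎

### 3.2 Stabilizing effect

Write $\widetilde G_j$ and $B_j$ for the operators at $(\theta^j,u^j)$. The inexact adjoint state causes the gradient error
$$\xi^j:=g^j-\widetilde G_j^*w^j=-F_\theta'^*B_j(\lambda_0^j-\lambda_*^j),\qquad \|\xi^j\|\le C\widehat N_j.$$
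We need more than this norm bound. By (6), $n^{j+1}-n^j=-\omega(I-B_j)(\lambda_0^j-\lambda_*^j)$, and therefore
$$\xi^j=Q_j(n^{j+1}-n^j),\qquad Q_j:=\omega^{-1}F_\theta'^*B_j(I-B_j)^{-1}. \tag{17}$$
This allows summation by parts. The operator $Q_j$ is a bounded Lipschitz function of $(\theta^j,u^j)$. Under the hypotheses of Lemma 3,
$$t_j\|Q_{j+1}-Q_j\|\le C(1+t_jN_j),\qquad \|n^j\|+\|n^{j+1}\|\le C\widehat N_j. \tag{18}$$

**Proposition 1** (Energy estimate)**.** *Let Assumption 1, (7) and (8) hold, with $\delta\le1$ and $h\le h_0$. Then every index $j\le j^*$ is admissible. With $c_2:=\min\{c_1/4,\omega/8\}$, every solution $\bar\theta\in\mathcal B$ and all indices $k\le l\le j^*$ satisfy*
$$\mathcal E_l+c_2\sum_{j=k}^{l-1}\mathcal D_j\le(1+Ch^{1/4})\mathcal E_k+\frac{Ch^{1/4}}{t_k}. \tag{19}$$

*Proof.* Let $j<j^*$ be admissible.

*Step 1: the cone condition.* Either $\delta=0$ or (5) fails. In both cases $\tau\delta\le\sigma_j+\delta+CN_j$. Since $\tau>2$,
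$$\delta\le\frac{\sigma_j+CN_j}{\tau-1}\le\sigma_j+CN_j. \tag{20}$$
By (B.4), (4), (20) and Young's inequality,
$$\begin{aligned}(g^j-\xi^j,\theta^j-\bar\theta)&=\big(w^j,\widetilde G_j(\theta^j-\bar\theta)\big)\\&\ge c\sigma_j^2-K\sigma_j(\delta+CN_j)-CN_j\|w^j\|\\&\ge c_1\sigma_j^2-CN_j^2.\end{aligned} \tag{21}$$
From (20) we also get
$$\Phi(x^j)\le4\sigma_j^2+C(N_j^2+\|p^j\|^2). \tag{22}$$

*Step 2: the misfit.* Expanding both squares around $w^j$ gives the identity
$$\Phi(x^{j+1})-\Phi(x^j)=\big(w^j,G(x^{j+1})-G(x^j)\big)+\tfrac12\|G(x^{j+1})-Lu^j\|^2-\tfrac12\Delta_j^2.$$
Here $\|G(x^{j+1})-Lu^j\|\le C(h\|g^j\|+N_j)$. Taylor expansion at $\theta^j$ and (4) give
$$G(x^{j+1})-G(x^j)=\widetilde G_jv^j+O\big(\|p^j\|^2+h^2\|g^j\|^2+N_j^2\big).$$
Consequently,
$$\Phi(x^{j+1})-\Phi(x^j)\le(g^j-\xi^j,v^j)-\tfrac12\Delta_j^2+C\big(h^2\|g^j\|^2+N_j^2+\|w^j\|\|p^j\|^2\big).$$

Multiply by $hA_{j+1}$. By (11), the last term contributes at most $Ch^{1/2}\mathcal D_j$. Replacing $(\xi^j,v^j)$ by $(\xi^j,p^j)$ costs at most $Ch^2t_j^2\widehat N_j\|g^j\|\le Ch^{3/8}\mathcal D_j$. Adding $h(A_{j+1}-A_j)\Phi(x^j)$ and using (22), we find
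$$\begin{aligned}hA_{j+1}\Phi(x^{j+1})-hA_j\Phi(x^j)\le{}&hA_{j+1}\big[(g^j,v^j)-(\xi^j,p^j)\big]-\tfrac12ht_j^2\Delta_j^2\\&+16aht_j\sigma_j^2+Ch^{1/4}\mathcal D_j.\end{aligned} \tag{23}$$

*Step 3: distance and momentum.* Use (9) and $z^j=\theta^j+(t_j-1)(v^j+hg^j)$. After dropping the nonpositive term $-h^2t_j(t_j/2-1)\|g^j\|^2$, we get
$$\tfrac12\|z^{j+1}-\bar\theta\|^2-\tfrac12\|z^j-\bar\theta\|^2\le-ht_j(g^j,\theta^j-\bar\theta)-ht_j(t_j-1)(g^j,v^j). \tag{24}$$
Since $t_j\|p^j\|^2\le2t_j\|v^j\|^2+h^2t_j^2\|g^j\|^2$, (9) also gives
$$\begin{aligned}\tfrac12t_{j+1}^2\|p^{j+1}\|^2-\tfrac12t_j^2\|p^j\|^2&=-(t_j-\tfrac12)\|v^j\|^2-\tfrac12h^2t_j^2\|g^j\|^2-ht_j^2(g^j,v^j)\\&\le-\tfrac14t_j\|p^j\|^2-\tfrac14h^2t_j^2\|g^j\|^2-ht_j^2(g^j,v^j).\end{aligned} \tag{25}$$

Add (14), (23), (24) and (25). The terms in $(g^j,v^j)$ cancel because $A_{j+1}=t_j(t_j-1)+t_j^2$. With (21) and $16a\le c_1/2$, the result is
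$$\mathcal E_{j+1}-\mathcal E_j\le-(2c_2-Ch^{1/4})\mathcal D_j-h(\xi^j,\Psi^j), \tag{26}$$
where $\Psi^j:=t_j(\theta^j-\bar\theta)+A_{j+1}p^j$.

*Step 4: the adjoint error.* Put $\mathcal X_i:=h(n^i,Q_i^*\Psi^i)$. For $i=j,j+1$,
$$\|\Psi^i\|\le t_i\big(\|z^i-\bar\theta\|+3t_i\|p^i\|\big)\le Ct_i\min\{1,\mathcal E_i^{1/2}\},$$
and hence
$$|\mathcal X_i|\le Ch^{3/8}\mathcal E_i. \tag{27}$$
By (17),
$$-h(\xi^j,\Psi^j)=\mathcal X_j-\mathcal X_{j+1}+h\big(n^{j+1},Q_{j+1}^*\Psi^{j+1}-Q_j^*\Psi^j\big). \tag{28}$$
The difference
$$\Psi^{j+1}-\Psi^j=a(\theta^{j+1}-\bar\theta)+t_j(\theta^{j+1}-\theta^j)+(A_{j+2}-A_{j+1})p^{j+1}+A_{j+1}(p^{j+1}-p^j)$$
has norm at most $C(1+ht_j^2\|g^j\|)$, by (11) and (12). In view of (18), the last term in (28) is bounded by
$$Ch\widehat N_j\big(1+ht_j^2\|g^j\|+t_jN_j\big)\le Ch^{1/4}\big(\mathcal D_j+t_j^{-2}\big).$$
Here we used that $h^{5/8}t_j\widehat N_j$, $ht_j\|g^j\|$ and $h^{1/8}t_jN_j$ are each at most $\mathcal D_j^{1/2}$. For small $h$, (26) becomes
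$$\mathcal E_{j+1}+\mathcal X_{j+1}+c_2\mathcal D_j\le\mathcal E_j+\mathcal X_j+Ch^{1/4}t_j^{-2}. \tag{29}$$

*Step 5: induction.* Let $1\le l\le j^*$ and let $l-1$ be admissible. Sum (29) over $k\le j<l$, and use (27) and $\sum_{j\ge k}t_j^{-2}\le C/t_k$. This gives (19).

For $k=0$ and $\bar\theta=\theta^\dagger$, (10) and (19) yield
$$\mathcal E_l(\theta^\dagger)\le\tfrac12R_0^2+Ch^{1/4}\le\tfrac12R_1^2.$$
Together with Lemma 3, this shows that $l$ is admissible. ∎

### 3.3 Acceleration effect

We now take exact data and write $\epsilon_j:=\|u^j-S(\theta^j)\|_{\mathcal V}$. For (1), this dominates the state error of [2], which is measured in $\mathcal U$.

**Theorem 2** (Acceleration)**.** *Let Assumption 1, (7) and (8) hold, with $\delta=0$ and $h\le h_0$. Then Algorithm 1, which has $\kappa(j)=1$ for all $j$, satisfies the following.*

1. *The iterates $\theta^j$ converge in norm to a solution $\bar\theta\in\mathcal B$ of (2). Moreover, $u^j\to S(\bar\theta)$ in $\mathcal V$ and $\mathcal E_j(\bar\theta)\to0$.*
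2. *The state errors and data residuals obey*
$$\sum_jj^2\epsilon_j^2<\infty,\qquad \|G(\theta^j)-y\|=o(1/j).$$

*Proof.* In this proof constants may depend on $h$. By (19), $\sum_j\mathcal D_j<\infty$. Since $\epsilon_j\le N_j$, this proves $\sum_jj^2\epsilon_j^2<\infty$.

*Step 1: a weak limit.* As $\sum_j1/t_j=\infty$, there is a subsequence of indices $l$ with $t_l\mathcal D_l\to0$. Along it, using (22),
$$t_l\sigma_l\to0,\qquad t_l^2\|p^l\|^2+A_l\Phi(x^l)+\mathcal N_l\to0,\qquad z^l-\theta^l\to0. \tag{30}$$
Passing to a further subsequence, we may assume $\theta^l\rightharpoonup\bar\theta\in\mathcal B$. Since $G(\theta^l)\to y$ in norm, (B.4) gives
$$c\|G(\bar\theta)-G(\theta^l)\|^2\le\big(G(\bar\theta)-G(\theta^l),G'(\bar\theta)(\bar\theta-\theta^l)\big)\to0.$$
Thus $G(\bar\theta)=y$.

*Step 2: the accumulated adjoint error.* By (17),
$$t_j\xi^j=t_{j+1}Q_{j+1}n^{j+1}-t_jQ_jn^j-(t_{j+1}Q_{j+1}-t_jQ_j)n^{j+1}.$$
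The sequence $t_jN_j$ is bounded, so by (18) the operators in parentheses are uniformly bounded. Also $\sum_jt_j^2\|n^j\|^2<\infty$, which implies $t_jn^j\to0$ and $\sum_j\|n^j\|<\infty$. Hence $\sum_jt_j\xi^j$ converges in $X$.

*Step 3: strong convergence.* By (B.4),
$$\|G'(\theta^j)(\theta^l-\bar\theta)\|\le K\|G(\theta^j)-G(\theta^l)\|+K\sigma_j\le K(2\sigma_j+\sigma_l).$$
For $k<l$ we have $z^l-z^k=-h\sum_{j=k}^{l-1}t_j(\widetilde G_j^*w^j+\xi^j)$. With (4) and $\|w^j\|\le\sigma_j+CN_j$, this gives
$$|(z^l-z^k,\theta^l-\bar\theta)|\le C\sum_{j=k}^{l-1}t_j(\sigma_j^2+N_j^2)+Ct_l^2\sigma_l^2+C\Big\|\sum_{j=k}^{l-1}t_j\xi^j\Big\|.$$
Now write
$$\|\theta^l-\bar\theta\|^2=(\theta^l-z^l,\theta^l-\bar\theta)+(z^l-z^k,\theta^l-\bar\theta)+(z^k-\bar\theta,\theta^l-\bar\theta).$$
For fixed $k$, the first and third terms tend to zero along the subsequence. Therefore
$$\limsup_l\|\theta^l-\bar\theta\|^2\le C\sum_{j\ge k}\mathcal D_j+C\Big\|\sum_{j\ge k}t_j\xi^j\Big\|.$$
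Letting $k\to\infty$ shows that $\theta^l\to\bar\theta$.

By (30), $\mathcal E_l(\bar\theta)\to0$ along the subsequence, and (19) extends this to the whole sequence. Thus $z^j\to\bar\theta$, $t_jp^j\to0$, $N_j\to0$ and $t_j\|G(x^j)-y\|\to0$. The remaining claims follow from $\theta^j=z^j-(t_j-1)p^j$ and $\sigma_j\le\|G(x^j)-y\|+C\|p^j\|$. ∎

### 3.4 Regularization effect

With noisy data, Algorithm 1 takes $j^*+1$ state steps and as many adjoint steps. A bound on $j^*$ therefore bounds the work in both levels.

**Theorem 3** (Regularization and total work)**.** *Let Assumption 1, (7) and (8) hold, and fix $h\le h_0$.*

1. *For $0<\delta\le1$ the algorithm stops, and*
$$j^*\le\frac{C}{\sqrt h\,\delta},\qquad \|G(\theta^{j^*})-y\|+\|u^{j^*}-S(\theta^{j^*})\|\le C\delta.$$
2. *Fix the problem and the initial guesses. Let $\delta_n\to0$ be positive noise levels, with stopping indices $j_n^*$. Then $\delta_nj_n^*\to0$. Every subsequence of the reconstructions has a further subsequence that converges in norm to a solution of (2) in $\mathcal B$.*
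3. *If $\theta^\dagger$ is the only solution in $\mathcal B$, then $\theta^{j^*}\to\theta^\dagger$ and $u^{j^*}\to u^\dagger$ as $\delta\to0$.*

*Proof.* By (20), $ht_j\delta^2\le C\mathcal D_j$ for $j<j^*$. Since $\sum_{j=k}^{l-1}t_j\ge a(l-k)^2/2$, estimate (19) yields
$$\mathcal E_l+h\delta^2(l-k)^2\le C(\mathcal E_k+1/t_k),\qquad k\le l\le j^*. \tag{31}$$
Taking $k=0$ proves the bound on $j^*$.

By (B.2), $\|u^j-S(\theta^j)\|\le\frac q{1-q}\|u^j-u_0^j\|$. The remaining estimates in part 1 now follow from (5).

For part 2, note that the iterates and the energy at a fixed index depend continuously on the data. After passing to a subsequence, either $j_n^*$ is constant or $j_n^*\to\infty$.

If $j_n^*=k$ for all $n$, then $\delta_nj_n^*\to0$, and the reconstructions converge to the $k$-th exact-data iterate. This iterate solves (2) by part 1.

If $j_n^*\to\infty$, take $\bar\theta$ from Theorem 2, and let $\mathcal E_k^0$ denote the exact-data energy. For fixed $k$, (31) gives
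$$\limsup_n\Big(\mathcal E_{j_n^*}(\bar\theta)+h(\delta_nj_n^*)^2\Big)\le C\big(\mathcal E_k^0(\bar\theta)+1/t_k\big).$$
The right-hand side tends to zero as $k\to\infty$. Hence the reconstructions converge to $\bar\theta$, and $\delta_nj_n^*\to0$.

This proves part 2. Part 3 follows from parts 1 and 2. ∎

### 3.5 Optimality and the role of the predictor

Both examples below are instances of (1). Let $T=2$, let $U=H=X=\mathcal Y$ be $\mathbb R^D$ or $\ell^2$, and let $\phi\in H^1(0,2)$ be scalar. Consider
$$\dot u(t)=\dot\phi(t)\theta,\qquad u(0)=\phi(0)\theta, \tag{32}$$
so that $S(\theta)=\phi\theta$ and $F_u'u=(\dot u,u(0))$. From
$$|u(0)|^2\le\tfrac12\|u\|_{L^2}^2+2\|u\|_{L^2}\|\dot u\|_{L^2}\le\tfrac74\|u\|_{L^2}^2+\tfrac45\|\dot u\|_{L^2}^2$$
we get $\|F_u'\|^2\le9/5$. The operator $F_u'$ is invertible and all maps are linear. Thus (A.1)–(A.7) hold whenever $L$ is bounded on $\mathcal U$ and $\|G\|\le1$, and Lemma 1 applies with $r$ large.

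A *linear span method* starts from zero. It forms parameters, states and adjoint states as linear combinations of earlier ones and of the outputs of three operations:

- Landweber state steps or exact state solves;
- Landweber adjoint steps or exact adjoint solves, with source $L^*w$, where $w$ lies in the span of the data and the observed earlier states;
- applications of $F_\theta'^*$.

This class contains Algorithm 1 with the steps (3), and the algorithms of [1, 2], when started from zero.

**Proposition 4** (Lower bound)**.** *For every $D\ge2$ there is a problem (32) with $\|\theta^\dagger\|=R_0$, and with constants in Assumption 1 independent of $D$, such that the following holds. Every parameter computed from the data $y$ by a linear span method with fewer than $D-1$ state steps or solves satisfies*
$$\|G(\theta)-y\|\ge\frac{R_0}{2D}.$$

*Proof.* Take $\phi\equiv1$ and define $G$ on $\mathbb R^D$ by $(G\theta)_i=(\theta_i-\theta_{i-1})/2$, with $\theta_0:=0$. Let $Lu=G\big(\frac12\int_0^2u\,dt\big)$ and $\theta^\dagger=R_0D^{-1/2}(1,\dots,1)$. Then $y=\frac{R_0}{2\sqrt D}(1,0,\dots,0)$.

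All operations other than $L$ and $L^*$ act coordinatewise. The vector $L^*y$ is supported in the first coordinate, and $L^*L$ couples only neighbouring coordinates. By induction, after $k$ state steps or solves, all states are supported in the first $k$ coordinates. All parameters and adjoint states are supported in the first $k+1$.

For $k<D-1$ we thus have $\theta_D=0$. The entries of $G\theta-y$ then sum to $-R_0/(2\sqrt D)$, and the Cauchy–Schwarz inequality gives the claim. ∎

**Discussion 1** (Total work)**.** Take $y^\delta=y$ and $D$ proportional to $1/\delta$. Proposition 4 shows that the residual bound of Theorem 3 cannot be guaranteed with fewer than order $1/\delta$ state steps. The problem here depends on $\delta$, which is consistent with $j^*=o(1/\delta)$ for each fixed problem.

A Landweber upper level cannot reach this order, even with exact solves. For scalar $G=s$ its residual is $(1-s^2)^jsR_0$, and the choice $s=2\tau\delta/R_0$ forces order $\delta^{-2}$ updates.

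**Proposition 5** (Divergence without the predictor)**.** *There is a problem (32) with compact injective $G$ such that the following holds for all $h,a>0$ and all integers $\kappa\ge1$. Run Algorithm 1 with exact data, exact adjoint solves, $\omega=0$, and $\kappa$ Landweber state steps per update. Then $(\theta^j)$ is unbounded for some initial guesses arbitrarily close to $(\theta^\dagger,u^\dagger)$.*

*Proof.* In each coordinate, a Landweber step multiplies the state error by $E=I-F_u'^*F_u'$, where
$$(Eu,v)_{H^1}=\int_0^2uv\,dt-u(0)v(0).$$
This operator is compact and self-adjoint. Its form is positive on the infinite-dimensional subspace $\{u(0)=0\}$. Hence it has eigenfunctions $\phi_1,\phi_2$ with eigenvalues $1>\nu_1>\nu_2>0$.

Choose bounded functionals $\ell_1,\ell_2$ on $L^2(0,2)$ biorthogonal to $\phi_1,\phi_2$. On $\ell^2$ put
$$\phi=\phi_1+\phi_2,\qquad (Lu)_i=(1+1/i)\ell_1(u_i)-\ell_2(u_i),\qquad \theta^\dagger=0.$$
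Then $G=\operatorname{diag}(1/i)$ and the coordinates decouple.

Consider one coordinate, with $s=1/i$. Write the state error as $d_1\phi_1+d_2\phi_2$ and put $\gamma_k=\nu_k^\kappa$. One iteration reads
$$g=s\big(s\theta+(1+s)d_1-d_2\big),\qquad p^+=\beta_j(p-hg),$$
$$\theta^+=\theta-hg+p^+,\qquad d_k^+=\gamma_k(d_k+\theta-\theta^+).$$
This is a linear map $\mathsf M(\beta_j)$ acting on $(\theta,p,d_1,d_2)\in\mathbb R^4$. For $s=0$ its determinant is $\beta_j\gamma_1\gamma_2$. Since $0<\beta_0\le\beta_j<1$, all these maps are invertible for small $s$.

The characteristic polynomial of $\mathsf M(1)$ is $(\zeta-\gamma_1)(\zeta-\gamma_2)$ times
$$(\zeta-1)^2+hs(2\zeta-1)\Big[s-(\zeta-1)\Big(\frac{(1+s)\gamma_1}{\zeta-\gamma_1}-\frac{\gamma_2}{\zeta-\gamma_2}\Big)\Big].$$
Set $\zeta=1+s\mu$ and divide this expression by $s^2$. As $s\to0$, it converges locally uniformly to
$$\mu^2-h\chi\mu+h,\qquad \chi=\frac{\gamma_1}{1-\gamma_1}-\frac{\gamma_2}{1-\gamma_2}>0.$$
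Both roots have positive real part. By Hurwitz's theorem, for small $s$ two eigenvalues of $\mathsf M(1)$, counted with multiplicity, lie outside the closed unit disc. The other two are close to $\gamma_1,\gamma_2$. Fix such an $s$.

Split $\mathbb R^4=Z_+\oplus Z_-$ into the unstable and stable planes. Choose norms in which $\mathsf M(1)$ expands $Z_+$ by a factor of at least $1+2\varepsilon>1$ and does not expand $Z_-$. Use their maximum on $\mathbb R^4$.

For $j\ge j_0$ we have $\|\mathsf M(\beta_j)-\mathsf M(1)\|\le\varepsilon$. From then on the cone $\{\|z_-\|\le\|z_+\|\}$ is invariant, and on it $\|z_+\|$ grows by a factor of at least $1+\varepsilon$ per step.

The initial vectors, which have $p=0$, form a three-dimensional subspace. Its image at time $j_0$ is three-dimensional and so meets $Z_+$ nontrivially. This gives an unbounded trajectory, whose initial vector can be scaled to be arbitrarily small. If $\theta^j$ were bounded, the recursion would make $d_1,d_2,g$ and $p$ bounded too. Hence $\theta^j$ is unbounded. ∎

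## 4 Application to hidden reaction law discovery

Following [2, Section 4], we seek the reaction law $\Pi$ in
$$\dot u-\Delta u+\Pi(u)=\varphi,\qquad u(0)=u_{\rm in},$$
on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ with $d\le3$. We take $U=H_0^1(\Omega)$, $H=L^2(\Omega)$, $\varphi\in\mathcal U^*$ and $u_{\rm in}\in H$.

The parameter space is $X=H^s(\mathbb R)$ with $s>5/2$, so that $\Pi,\Pi',\Pi''$ are bounded. The observation $L$ is the embedding into $\mathcal Y=L^2((0,T)\times\Omega)$. Let $F$ be the residual of the equation and its initial condition, multiplied by a constant so that $\|F_u'\|\le1$ whenever $\|\Pi-\Pi^\dagger\|_X\le1$.

**Proposition 6.** *For every $\Pi^\dagger\in X$, Assumption 1 holds for the steps (3) if $R$ and $\rho$ are small enough. Theorems 2 and 3 therefore apply.*

*Proof.* Since $d\le3$,
$$\|vw\|_{H^{-1}}\le C\|v\|_{L^2}\|w\|_{L^3}. \tag{33}$$
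The map $(\Pi,u)\mapsto\Pi(u)\in\mathcal U^*$ has Gâteaux derivative $(\psi,p)\mapsto\psi(u)+\Pi'(u)p$. By (33) and $\mathcal V\hookrightarrow L^\infty(0,T;H)$, this derivative is Lipschitz on bounded sets, so it is a Fréchet derivative.

As $\Pi'$ is bounded, standard parabolic theory shows that $S$ is well defined and that $F_u'$ has a uniformly bounded inverse. The implicit function theorem completes the proof of (B.1).

The operators $I-F_u'F_u'^*$ and $I-F_u'^*F_u'$ have norms uniformly below one. This gives (B.3). It also gives (B.2) for small $\rho$, because
$$J(\Pi,u)-S(\Pi)=(I-F_u'^*F_u')(u-S(\Pi))+O(\|u-S(\Pi)\|^2).$$

For (B.4) we adapt the argument of [2, Section 4.3]. Let $u=S(\Pi)$, $\hat u=S(\hat\Pi)$ and $W=u-\hat u-S'(\Pi)(\Pi-\hat\Pi)$. Then $W(0)=0$ and
$$\dot W-\Delta W+\Pi'(u)W=k\,(u-\hat u),\qquad k=\Pi'(u)-\int_0^1\hat\Pi'\big(\hat u+\vartheta(u-\hat u)\big)\,d\vartheta.$$
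Pointwise, $|k|\le C\min\{1,R+|u-\hat u|\}$. Since $\|u-\hat u\|_{\mathcal V}\le CR$, we get $\|k\|_{L^\infty(L^2)}\le CR$, and by interpolation $\|k\|_{L^\infty(L^3)}\le CR^{2/3}$.

By (33), $\|W\|_{\mathcal Y}\le\eta\|u-\hat u\|_{\mathcal Y}$ with $\eta=CR^{2/3}$. For $\eta<1$ this gives (B.4) with $c=1-\eta$ and $K=1+\eta$. ∎

## 5 Outlook

Under Assumption 1, with local initial guesses and a small step size, single lower-level steps give a regularization method with the optimal worst-case order of work among linear span methods. Three questions remain open.

- The threshold $h_0$ is independent of the noise, but we have not made it explicit. An adaptive choice of $h$, and the best dependence of the work on $q$, would be useful in practice.
- Our rates concern residuals, state errors and work. Rates for the parameter error would require source conditions.
- Assumption 1 allows final-time observations, since $L$ need only be bounded on $\mathcal V$. We have not verified the tangential cone condition for reaction laws with such data.
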